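# Exact 1.5-Entmax from Two Identities

Claude

*Autonomous unpublished manuscript*

## Abstract

The 1.5-entmax mapping is a sparse alternative to softmax that can be evaluated exactly by sorting. The correctness proof of Peters, Niculae and Martins (2019) combines a general threshold theorem, KKT conditions, and a monotonicity lemma that requires a second optimization problem. We give a short, self-contained proof from two polynomial identities, one quadratic and one cubic. It uses no multipliers, derivatives or continuity, and it covers all inputs, including ties. The threshold form and the monotonicity lemma become corollaries.

## 1 Introduction

Sparse probability mappings let a neural model give exactly zero weight to irrelevant choices. The **entmax** family is used for this purpose in translation (Peters et al., 2019), long-context attention (Gonçalves et al., 2026), and expert routing (Brogueira et al., 2026). Each member is defined by an optimization problem over the simplex.

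The principal theorem of Peters et al., their Proposition 3, solves this problem in closed form for **1.5-entmax**. The mean and variance of the top $\rho$ scores determine a candidate threshold, and any candidate that passes an interval test gives the solution.

However, the derivation is much longer than the algorithm. It starts from the unknown optimum, shows that the optimum corresponds to *some* passing candidate, and must then show that *all* passing candidates agree. Can a candidate be certified directly?

We show that it can. Our contributions are:

- A **direct proof of the theorem** (§3.2). A cubic identity shows that every passing candidate is optimal, and a quadratic identity shows that one exists. No earlier result is invoked.
- **Short derivations of the supporting results** (§3.3). Monotonicity of the thresholds, the most technical part of the original proof, reduces to the non-negativity of a square.

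Appendix A applies the same certificate to the whole entmax family and recovers the entmax Jacobian, the other central formula of Peters et al.

## 2 Background

**Notation.** We write $\triangle^d=\{\boldsymbol q\in\mathbb R^d: q_j\ge0,\ \sum_j q_j=1\}$ and $[a]_+=\max\{a,0\}$. Positive parts and powers of vectors are taken entrywise, and $\min\varnothing=+\infty$.

**The entmax mapping.** For $\alpha>1$,

$$
\alpha\text{-entmax}(\boldsymbol z):=\operatorname*{argmax}_{\boldsymbol q\in\triangle^d}\ \boldsymbol q^\top\boldsymbol z+\frac1{\alpha(\alpha-1)}\sum_j\big(q_j-q_j^\alpha\big). \tag{1}
$$

For $\alpha=1$ the mapping is softmax. For $\alpha=1.5$, put $\boldsymbol x:=\boldsymbol z/2$. The objective then equals $\frac43+\frac23F(\boldsymbol q)$, where

$$
F(\boldsymbol q):=\sum_j\big(3x_jq_j-2q_j^{3/2}\big),
$$

so the task is to maximize $F$ over $\triangle^d$.

**Candidate thresholds.** Relabel the coordinates so that $x_1\ge\dots\ge x_d$, and set $x_{d+1}:=-\infty$. For $\rho\in\{1,\dots,d\}$, let

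$$
M(\rho):=\frac1\rho\sum_{j\le\rho}x_j,\qquad S(\rho):=\sum_{j\le\rho}\big(x_j-M(\rho)\big)^2,
$$

$$
\tau(\rho):=\begin{cases}M(\rho)-\sqrt{(1-S(\rho))/\rho},&S(\rho)\le1,\\ +\infty,&S(\rho)>1.\end{cases}
$$

We call $\rho$ **admissible** if $x_{\rho+1}\le\tau(\rho)\le x_\rho$.

## 3 Exact Computation of 1.5-Entmax

### 3.1 The algorithm and its guarantee

Algorithm 2 of Peters et al. sorts and halves the scores, scans $\rho=1,2,\dots$, and returns $[\boldsymbol x-\tau(\rho)\boldsymbol 1]_+^2$ at the first admissible index. Its correctness rests on the following statement.

**Proposition 1** (Peters et al., 2019, Proposition 3). *For every $\boldsymbol z\in\mathbb R^d$ there is an admissible index. For every admissible $\rho$, the problem (1) with $\alpha=1.5$ has the unique solution*

$$
1.5\text{-entmax}(\boldsymbol z)=\big[\boldsymbol z/2-\tau(\rho)\boldsymbol 1\big]_+^2 .
$$

**Scaling.** We apply the interval test to $\boldsymbol z/2$, as the original algorithm does. The printed proposition applies it to $\boldsymbol z$, which is a misprint: for $\boldsymbol z=(3/2,0)$ it would accept $\rho=1$ and output $(1,1/16)\notin\triangle^2$.

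The proof uses one observation about the candidates.

**Lemma 1.** *Let $Q_\rho(t):=\sum_{j\le\rho}(x_j-t)^2$. Then*

$$
\tau(\rho)=\min\{t\in\mathbb R: Q_\rho(t)\le1\},
$$

*and $Q_\rho(\tau(\rho))=1$ whenever $\tau(\rho)$ is finite.*

### 3.2 Derivation

**Proof of Proposition 1.**

*Every admissible index gives the solution.* Let $\rho$ be admissible, and put $t:=\tau(\rho)$ and $a_j:=[x_j-t]_+$. Then $a_j=x_j-t$ for $j\le\rho$, and $a_j=0$ for $j>\rho$. Hence $\sum_ja_j^2=Q_\rho(t)=1$, so $\boldsymbol a^2\in\triangle^d$.

For $a,b\ge0$ we have

$$
a^3-(3ab^2-2b^3)=(a-b)^2(a+2b)\ge0, \tag{2}
$$

with equality only if $a=b$. Write an arbitrary point of $\triangle^d$ as $\boldsymbol b^2$, with $b_j\ge0$. Since $\sum_jb_j^2=1$ and $x_j-t\le a_j$,

$$
F(\boldsymbol b^2)-3t=\sum_j\big(3(x_j-t)b_j^2-2b_j^3\big)\le\sum_j\big(3a_jb_j^2-2b_j^3\big)\le\sum_ja_j^3 .
$$

If $\boldsymbol b=\boldsymbol a$, both inequalities are equalities, because $(x_j-t)a_j^2=a_j^3$. Otherwise the second is strict. Thus $\boldsymbol a^2$ is the unique maximizer of $F$.

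*An admissible index exists.* Since $\tau(1)=x_1-1$, there is a largest $\rho\le d$ with $\tau(\rho)\le x_\rho$. Suppose it is not admissible. Then $\tau(\rho)<x_{\rho+1}$, so $\rho<d$ and $0\le x_j-x_{\rho+1}\le x_j-\tau(\rho)$ for all $j\le\rho$. Therefore

$$
Q_{\rho+1}(x_{\rho+1})=Q_\rho(x_{\rho+1})\le Q_\rho(\tau(\rho))=1 .
$$

Lemma 1 gives $\tau(\rho+1)\le x_{\rho+1}$, contradicting the choice of $\rho$. ∎

**Proof of Lemma 1.** The deviations $x_j-M(\rho)$, for $j\le\rho$, sum to zero. Hence

$$
Q_\rho(t)=S(\rho)+\rho\,\big(t-M(\rho)\big)^2. \tag{3}
$$

So $Q_\rho(t)\le1$ means $(t-M(\rho))^2\le(1-S(\rho))/\rho$. If $S(\rho)>1$, there is no solution. Otherwise the least solution is $\tau(\rho)$, and it gives equality. ∎

This completes the proof of the theorem.

### 3.3 Consequences

Parts (a) and (b) below are Lemma 3 and Corollary 2.1 of Peters et al. Both are inputs to the original proof, and neither was used above.

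**Corollary 1.**

*(a) The sequence $\tau$ is non-decreasing, and it is finite exactly on a nonempty initial segment of $\{1,\dots,d\}$.*

*(b) Exactly one real $t$ satisfies $1.5\text{-entmax}(\boldsymbol z)=[\boldsymbol x-t\boldsymbol 1]_+^2$. In particular, all admissible indices give the same threshold.*

*Proof.* (a) Since $Q_{\rho+1}\ge Q_\rho$, the sets in Lemma 1 shrink as $\rho$ grows. Also, $\tau(1)$ is finite.

(b) Proposition 1 provides such a $t$. For any such $t$, the first output coordinate $p_1$ is the largest and hence positive, so $t=x_1-\sqrt{p_1}$. ∎

By (a), all thresholds up to the first admissible index are finite. The scan therefore never takes the square root of a negative number.

## 4 Related Work

**Derivations for entmax.** The closest work is Appendix C of Peters et al. (2019). It builds on the threshold theorem of Blondel et al. (2019, Proposition 5), which is proved by KKT conditions and root bracketing. The two proofs compare as follows.

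| Task | Peters et al. (2019) | This paper |
|---|---|---|
| Establish optimality | Threshold theorem and KKT conditions | Identity (2) |
| Find an admissible index | Support of the optimum, with order preservation | Largest index with $\tau(\rho)\le x_\rho$ |
| Exclude the larger root of the quadratic | Argument by contradiction | Not needed |
| Show that admissible indices agree | Monotonicity, by an auxiliary minimization | Not needed |

Recent accounts also start from the threshold equation. Brogueira et al. (2026, Appendix B.1) derive it from optimality conditions and reduce it to a quadratic on the support. Gonçalves et al. (2026) obtain its unique root from continuity and monotonicity.

From these ingredients one can already assemble a proof without the monotonicity lemma. That proof still needs the optimality conditions, the existence and uniqueness of a root, and a choice between the two roots of the quadratic. Section 3.2 needs none of these steps. It uses only arithmetic, comparisons and square roots, so it holds verbatim in any ordered field whose non-negative elements have square roots.

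The two identities are classical. Eq. (3) is the bias–variance decomposition. Eq. (2) is Young's inequality with exponents $3$ and $3/2$, and our use of it is an explicit weak-duality certificate, in the spirit of the Fenchel–Young framework of Blondel et al. (2019).

**Sorting algorithms for thresholds.** For Euclidean projection onto the simplex ($\alpha=2$), sorting goes back to Held et al. (1974). Chen and Ye (2011) justify the interval test through Moreau's identity. Wang and Carreira-Perpiñán (2013) give a short KKT proof of the largest-index rule of Duchi et al. (2008), and remark that a passing candidate satisfies the optimality conditions. Our choice of index in the existence argument is the analogue of that rule.

Up to sign and scale, the equation $\sum_j[x_j-t]_+^2=1$ is also the local update in upwind schemes for the eikonal equation. There too it is solved by sorting and successive quadratics (Zhao, 2005).

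## 5 Conclusion and Future Work

The exact formula for 1.5-entmax follows from a variance decomposition and the factorization of a cubic. Checking the algorithm's output directly removes the need to characterize the optimum or to compare candidates. It would be interesting to find equally short certificates for entmax with upper bounds on its coordinates.

# Supplementary Material

## A Threshold form and backward pass for every $\alpha$

This appendix is not needed for §3. It recovers Lemma 2 and Proposition 1 of Peters et al. without their Jacobian formula for general regularizers, which we neither use nor reprove. Differentiating the scalar normalization equation is a known approach; Gonçalves et al. (2026) do so with the implicit function theorem. Here a Lipschitz bound suffices.

Let $\varphi(u):=[(\alpha-1)u]_+^{1/(\alpha-1)}$ for $\alpha>1$, and $\varphi:=\exp$ for $\alpha=1$. The function $t\mapsto\sum_j\varphi(z_j-t)$ is continuous, has limits $\infty$ and $0$, and is strictly decreasing where positive. It therefore equals $1$ at a unique point $\theta=\theta(\boldsymbol z)$.

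**Lemma 2.** *The vector $\boldsymbol p=\alpha\text{-entmax}(\boldsymbol z)$ has entries $p_j=\varphi(z_j-\theta)$.*

*Proof.* For $\alpha=1$ this is the softmax formula. For $\alpha>1$, put $u_j:=(\alpha-1)(z_j-\theta)$. On $\triangle^d$, up to a positive factor and an additive constant, the objective in (1) is

$$
\sum_j\Big(u_jq_j-\frac{q_j^\alpha}\alpha\Big)\le\sum_j\Big([u_j]_+q_j-\frac{q_j^\alpha}\alpha\Big)\le\frac{\alpha-1}\alpha\sum_j[u_j]_+^{\alpha/(\alpha-1)} .
$$

The last step is Young's inequality, which is tight exactly when $q_j=[u_j]_+^{1/(\alpha-1)}$ for all $j$. This vector lies in $\triangle^d$ and makes the first step tight as well. ∎

**Proposition 2.** *Let $\alpha\ge1$. Put $s_j:=p_j^{2-\alpha}$ if $p_j>0$, and $s_j:=0$ otherwise. The mapping $\alpha$-entmax is differentiable at $\boldsymbol z$, with Jacobian*

$$
\operatorname{diag}(\boldsymbol s)-\frac{\boldsymbol s\boldsymbol s^\top}{\|\boldsymbol s\|_1},
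$$

*unless $\alpha\ge2$ and $z_j=\theta$ for some $j$. These exceptional points form a null set, and the Jacobian does not exist at any of them.*

*Proof.* Perturb $\boldsymbol z$ by $\boldsymbol h$, and put $\varepsilon:=\|\boldsymbol h\|_\infty$ and $\delta:=\theta(\boldsymbol z+\boldsymbol h)-\theta$. Since $\varphi$ is non-decreasing,

$$
\sum_j\varphi(z_j+h_j-\theta-\varepsilon)\le1\le\sum_j\varphi(z_j+h_j-\theta+\varepsilon),
$$

so $|\delta|\le\varepsilon$. At a non-exceptional point, $\varphi'(z_j-\theta)$ exists and equals $s_j$ for every $j$. Hence $p_j$ changes by $s_j(h_j-\delta)+o(\varepsilon)$. These changes sum to zero, so $\delta=\boldsymbol s^\top\boldsymbol h/\|\boldsymbol s\|_1+o(\varepsilon)$. Substituting gives the formula.

Now let $\alpha\ge2$ and $z_j=\theta$. Lowering $z_j$ changes neither $\theta$ nor $\boldsymbol p$. The closed set $\{\boldsymbol z:z_j=\theta(\boldsymbol z)\}$ thus meets each line parallel to the $j$th axis at most once, and it is null by Fubini's theorem.

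For the same reason, a Jacobian at $\boldsymbol z$ would have zero $j$th column, so raising $z_j$ by $\varepsilon$ would change $\boldsymbol p$ by $o(\varepsilon)$. Since $\theta=z_i-p_i^{\alpha-1}/(\alpha-1)$ for any $i$ in the support, this forces $\delta=o(\varepsilon)$. But $\varphi(u)\ge u$ on $[0,1]$, so $p_j$ rises from $0$ to $\varphi(\varepsilon-\delta)\ge\varepsilon/2$ for small $\varepsilon$, a contradiction. ∎
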